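# Population Protocols that Correspond to Common-Interest and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric two-player game defines a population protocol: an agent keeps its strategy when its payoff reaches a threshold, and otherwise shifts to the best alternative. Bournez, Chalopin, Cohen and Koegler introduced these *Pavlovian* protocols and showed that one of them computes majority.

In this paper, we ask what can be computed when the interests of the two players are identical, or exactly opposed. We consider populations of at least four agents. We prove that deterministic common-interest protocols with a leader compute exactly the predicates that have a cutoff. In particular they compute neither majority nor parity. Without a leader, we determine exactly which monotone predicates they compute: they can count until 2, but not until 3. If ties between best responses are allowed, a common-interest game with a leader does compute majority.

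We also prove that no leaderless zero-sum protocol computes majority, with or without ties. When the threshold is at most the value of the game, such a protocol only detects which input symbols are present.

## 1. Introduction

Population protocols [1] model anonymous finite-state agents that meet in pairs and must agree on a property of their inputs. They compute exactly the semilinear predicates [1, 2].

Bournez, Chalopin, Cohen and Koegler [3] considered the protocols in which states are the strategies of a symmetric game and agents follow the *win-stay, lose-shift*, or PAVLOV, behavior. They gave games that count until 2, elect a leader, and compute majority.

Their majority game has mixed motives. In some meetings both players lose, and in others one loses while the other wins. The purpose of this article is to find out whether this mixture is needed. We study the two extreme kinds of symmetric games: *common-interest* games, where both players receive the same payoff, and *zero-sum* games. Every symmetric game is the sum of one game of each kind.

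On populations of at least four agents, we obtain the following.

1. Deterministic common-interest protocols compute only predicates with a *cutoff*, that is, predicates that do not distinguish between large counts. With a leader, they compute all of these.
2. Without a leader, they give the same answer on the inputs $2x,4x,6x,\dots$. They compute every cutoff predicate that depends only on the support on the inputs where no symbol occurs exactly once. For monotone predicates this condition is also necessary.
3. Determinism cannot be dropped from the first result. With a leader, a common-interest game with eight strategies and tied best responses computes majority.
4. Leaderless zero-sum protocols never compute majority. If the threshold is at most $0$, their answer depends only on the support of the input.

So every deterministic leaderless Pavlovian protocol for majority needs mixed motives. We do not obtain a full characterization for non-monotone predicates without a leader, for common-interest games with ties, or for zero-sum games.

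Section 2 recalls population protocols, and Section 3 defines the protocols associated to the two kinds of games. Section 4 constructs common-interest protocols, and Section 5 bounds their power. Section 6 deals with zero-sum games.

**Related work.** The closest work is [3], with its journal version [4]. Tuples of asymmetric games, played in parallel, compute all semilinear predicates [5]. Convergence times of game dynamics in populations are studied in [8, 9]. As far as we know, the computational power of common-interest and zero-sum games has not been considered.

The preprint [3] states that no Pavlovian protocol counts until 3. Its proof compares populations of two and four identical agents. It omits the case where a losing agent already plays the best response and must move to the second best. Example 1 below separates these two populations, so we do not use that statement. We do borrow its idea of keeping agents in identical pairs, in Theorem 4. Much of Section 5 deals with the omitted case.

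Cutoff predicates are exactly those computed by immediate observation protocols [2], and the cloning argument in Theorem 5 comes from that paper. Lemma 3(c) is the usual potential argument [7]. Proposition 1 adapts the classical cancellation protocol for majority.

## 2. Population Protocols

A protocol consists of a finite set of states $Q$, an input alphabet $\Sigma$, maps $\iota:\Sigma\to Q$ and $\omega:Q\to\{0,1\}$, and rules $pq\to p'q'$. It is *deterministic* if each ordered pair $pq$ has exactly one rule.

An input is a vector $x\in\mathbb N^\Sigma$. Its size is $|x|=\sum_\sigma x_\sigma$, and its *support* is the set of symbols that occur in it. It starts $x_\sigma$ agents in state $\iota(\sigma)$. A protocol *with a leader* has one more agent, which starts in a designated state. Protocols are leaderless unless we say otherwise.

An execution is *fair* if every successor of a configuration that occurs infinitely often also occurs infinitely often. The protocol computes $\varphi$ if, in every fair execution from $x$, all outputs eventually remain equal to $\varphi(x)$.

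A configuration is *recurrent* if it can be reached again from every configuration reachable from it. These configurations form its *class*. The protocol computes $\varphi$ if and only if all agents output $\varphi(x)$ in every recurrent configuration reachable from $x$.

**Convention.** Predicates are considered on inputs of size at least $4$. This only strengthens the impossibility results. Our constructions also work from size $2$ on, when their hypotheses hold there.

**Theorem 1** ([2]; see [6] for leaders). *A predicate computed by a population protocol, with or without a leader, is semilinear.*

The convention does not affect this theorem, since smaller inputs can be handled by a second protocol run in parallel.

We will also use Dickson's lemma: every sequence in $\mathbb N^d$ has an infinite nondecreasing subsequence, so every subset of $\mathbb N^d$ has finitely many minimal elements.

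**Definition 1.** A predicate $\varphi$

- has a *cutoff* if there is $k$ such that $\varphi(x+\sigma)=\varphi(x)$ whenever $x_\sigma\ge k$;
- is *coarse* if $\varphi(x)=\varphi(y)$ whenever $x$ and $y$ have the same support and neither has a coordinate equal to $1$;
- is *monotone* if $x\le y$ implies $\varphi(x)\le\varphi(y)$.

*Majority* is the predicate $[x_\sigma\ge x_\tau]$ on $\Sigma=\{\sigma,\tau\}$.

## 3. From Games to Population Protocols

Let $M_{p,q}$ be the payoff of strategy $p$ against strategy $q$ in a symmetric game, and let $\Delta$ be a threshold. Write $BR(q)$ for the set of best responses to $q$. Write $BR_{\ne p}(q)$ for the set of best responses among the strategies other than $p$.

**Definition 2** (Pavlovian protocol [3]). The states are the strategies. An agent in state $p$ that meets an agent in state $q$ stays in $p$ if $M_{p,q}\ge\Delta$. Otherwise it *loses*, and moves to any state of $BR_{\ne p}(q)$.

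**Definition 3.** The protocol is a *common-interest protocol* if $M_{p,q}=M_{q,p}$ for all $p,q$. It is a *zero-sum protocol* if $M_{p,q}=-M_{q,p}$ for all $p,q$.

For common-interest protocols we subtract $\Delta$ from all payoffs and assume $\Delta=0$. We say that $p$ and $q$ *clash* if $M_{p,q}<0$. In a clash both agents lose. In any other meeting nothing happens.

The new state of a losing agent is a response to the state of its opponent. It is therefore convenient to give each agent a *token*, and to let two agents exchange their tokens when they clash. The state of a token is the state of the agent that carries it. So a token in state $p$ that clashes with a token in state $q$ moves to a state of $BR_{\ne q}(p)$.

## 4. Some Common-Interest Protocols

### 4.1. Track Systems

In a *track system*, each token has a fixed type, which is its input symbol, and a position in $\{0,\dots,L\}$, initially $0$. Its output depends on its type and position. A symmetric relation on $\Sigma\times\{0,\dots,L-1\}$ is given, with loops allowed. A move takes two related tokens and advances both by one position.

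**Lemma 1.** *Suppose that in a track system all tokens output $\varphi(x)$ in every terminal configuration reachable from $x$. Then a deterministic common-interest protocol computes $\varphi$.*

*Proof.* Take states $(\sigma,h)$ for $0\le h\le 2L$, with $\iota(\sigma)=(\sigma,0)$. Define symmetric payoffs as follows:

- $h+1$ between $(\sigma,h)$ and $(\sigma,h+1)$;
- $-1$ between $(\sigma,2i)$ and $(\tau,2j)$, if $(\sigma,i)$ and $(\tau,j)$ are related;
- $-1$ between any two states, equal or not, whose second coordinates are odd;
- $0$ elsewhere.

The states $(\sigma,2L)$ clash with nothing. For $h<2L$, the unique best response to $(\sigma,h)$ is $(\sigma,h+1)$, and its payoff is positive. So the protocol is deterministic, and a clash increments the second coordinate of both tokens.

Let $(\sigma,h)$ represent position $\lceil h/2\rceil$, with the corresponding output. A clash of even states is a move of the track system. A clash of odd states changes no position.

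Every fair execution reaches a configuration without clashes. The number of tokens in odd states is always even, and any two of them clash, so none is left at the end. The last configuration therefore represents a terminal one. ∎

### 4.2. Cutoff Predicates

**Theorem 2.** *Every coarse predicate with a cutoff is computed by a deterministic common-interest protocol.*

We first write such a predicate $\varphi$, with cutoff $k$, as an ordered list of tests.

For $S=\{\sigma_0,\dots,\sigma_{m-1}\}\subseteq\Sigma$, put $d=km+1$ and
$$\ell_S(x)=\sum_{\sigma\in S}a_\sigma x_\sigma,\qquad a_{\sigma_i}=d^m+d^i .$$
The form $\ell_S$ is injective on the vectors of $\mathbb N^S$ of size at most $k|S|$, and it takes larger values on all other vectors of $\mathbb N^S$.

Go through the nonempty sets $T\subseteq\Sigma$ by nondecreasing size. For each $T$, go through the symbols $\lambda\in T$. For each $\lambda$, go through the sets $S\subseteq T\setminus\{\lambda\}$ by nonincreasing size. For each $S$, go through the $h\in\mathbb N^S$ with $|h|\le k|S|$ by increasing $\ell_S(h)$, and list the test
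$$(T,\lambda,S,h):\qquad \operatorname{supp}x\subseteq T,\quad x_\lambda\le1,\quad \ell_S(x)\le\ell_S(h).$$
After all these tests for $T$, list the test
$$(T):\qquad \operatorname{supp}x\subseteq T .$$

**Lemma 2.** *The first test that $x$ satisfies determines $\varphi(x)$.*

*Proof.* The test $(\operatorname{supp}x)$ holds, so the first satisfied test has $T=\operatorname{supp}x$.

If it is $(T)$, the tests with $S=\emptyset$ have failed. Then no coordinate of $x$ equals $1$, and coarseness applies.

If it is $(T,\lambda,S,h)$, then $x_\lambda=1$ and $x$ agrees with $h$ on $S$. For any other $\tau\in T$, all tests for $S\cup\{\tau\}$ have failed. Hence $|h|+x_\tau>k(|S|+1)$, so $x_\tau>k$, and the cutoff applies. ∎

*Proof of Theorem 2.* We build a track system. The positions below $L$ are cut into consecutive intervals, called *rounds*, one for each test. A token in a round outputs the value that Lemma 2 attaches to its test. This value is arbitrary if the test is never the first satisfied one.

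Consider a round $[R,R')$, and call a token *late* if its position is less than $R$. We define the relation on the pairs whose larger position lies in this round.

For a test $(T)$, put $R'=2R+1$. The related pairs are:

- (a) any pair containing a type outside $T$;
- (b) a token at $R+t$ and a late token at a position $\ge t$.

For a test $(T,\lambda,S,h)$, put $c=\ell_S(h)$ and $U=T\setminus(S\cup\{\lambda\})$. Put $K=2R$ if $U\neq\emptyset$, and $K=R$ otherwise. Let
$$A=2R(c+R+2)+1,\qquad R'=K+A(c+1).$$
The related pairs are:

1. any pair containing a type outside $T$, and any two $\lambda$-tokens;
2. any pair containing a late $\lambda$-token;
3. a $\lambda$-token at $R+t<K$ and a $U$-token at a position $\ge t$;
4. a $U$-token at $R+t$ and a late $U$-token at a position $\ge\lfloor t/(2R+1)\rfloor$;
5. a $\lambda$-token at a position $\ge K$ and a token of type $\sigma\in S$ at a position $<2R+Aa_\sigma$.

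Here $t\ge 0$ throughout. Rule 2 brings the $\lambda$-token into the round. With rule 3 it brings in one $U$-token, and with rule 4 the $U$-tokens bring in one another. With rule 5 it measures $\ell_S(x)$. When $x_\lambda\le1$, rules 2 and 3 are each used at most $R$ times.

Fix an input $x$, and let $j^*$ be the index of the first test it satisfies.

**No token goes beyond round $j^*$.** Rules (a) and 1 do not apply in this round. Rule (b) needs $t<R$, which settles the case of a test $(T)$. For the other tests we consider each kind of token.

- Rule 4 needs $t<R(2R+1)$, and a $U$-token makes at most $2R$ other moves in the round. So its position is at most $2R^2+4R<R'$.
- A token of type $\sigma\in S$ has $a_\sigma\le c$. Rule 2 takes it at most to $2R$, and rule 5 at most to $2R+Ac<R'$.
- From position $K$ on, the $\lambda$-token moves only by rule 5. The number of such moves is at most $\sum_{\sigma\in S}x_\sigma(2R+Aa_\sigma)\le c(2R+A)<A(c+1)$.

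**In a terminal configuration all tokens are in round $j^*$.** Let $j\le j^*$ be the highest occupied round. It suffices to show that test $j$ holds and that no token is late.

A token of type outside $T$ would be related to another token, so $\operatorname{supp}x\subseteq T$. All earlier tests fail, so $\operatorname{supp}x=T$.

Suppose that the test is $(T)$. It holds. Assume that some token is late, and let $u$ be a token that entered the round last, now at $R+t$. If $t=0$, it is related to every late token. If $t>0$, its last move took a late token to a position $\ge t$. That token is still late, by the choice of $u$. In both cases rule (b) applies, a contradiction.

Suppose now that the test is $(T,\lambda,S,h)$. By rule 2 no $\lambda$-token is late. Rule 1 then gives $x_\lambda=1$.

While the $\lambda$-token is in $[R,K)$ it moves only by rule 3. So, if $U\ne\emptyset$, some $U$-token is at a position $\ge t$ when the $\lambda$-token reaches $R+t\le K$. As the configuration is terminal, the $\lambda$-token has reached $K$, and if $U\neq\emptyset$ some $U$-token has entered the round.

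Assume that a $U$-token is late. Let $u$ be a $U$-token that entered the round last, now at $R+t$, and put $q=\lfloor t/(2R+1)\rfloor$. If $q=0$, rule 4 applies. If $q>0$, then $u$ has moved from each of the $2R+1$ positions with quotient $q-1$. At most $2R$ of these moves used rules 2 and 3, so one used rule 4. That move took a late $U$-token to a position $\ge q$, and this token is still late. So rule 4 applies again, a contradiction.

Finally, a token of type $\sigma\in S$ was at a position $\le2R$ when the $\lambda$-token entered the round. By rule 5 it is now at a position $\ge 2R+Aa_\sigma$, so it is not late. Thus rule 5 has been used at least $A\ell_S(x)$ times. The $\lambda$-token is still below $K+A(c+1)$, so $\ell_S(x)\le c$, and test $j$ holds.

Lemma 1 concludes the proof. ∎

**Corollary 1.** *Every predicate with a cutoff is computed by a deterministic common-interest protocol with a leader.*

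*Proof.* Add a symbol $\lambda$ for the leader. The predicate $\varphi(x)\wedge[x_\lambda=1]$ is coarse and has a cutoff. ∎

### 4.3. Majority with Ties

**Proposition 1.** *A nondeterministic common-interest protocol with a leader computes majority.*

*Proof.* The states are $\sigma,\sigma_Y,\sigma_N,\tau,\tau_Y,\tau_N,L_Y,L_N$. The input states are $\sigma$ and $\tau$, and the leader starts in $L_Y$. The output is $1$ on $\sigma$ and on the states with index $Y$, and $0$ elsewhere.

The payoff is $1$ on the pairs $\sigma\sigma_Y$, $\sigma\sigma_N$, $\tau\tau_Y$, $\tau\tau_N$ and $L_YL_N$. It is $-1$ on the six left-hand sides below, and $0$ elsewhere. On tokens this gives the following rules, where each $*$ can be $Y$ or $N$:
$$\begin{array}{lll}
\sigma\,\tau\to\sigma_*\,\tau_*, &\quad \sigma\,L_N\to\sigma_*\,L_Y, &\quad \tau\,L_Y\to\tau_*\,L_N,\\
\sigma_Y\,\tau_N\to\sigma\,\tau, &\quad \sigma_N\,L_Y\to\sigma\,L_N, &\quad \tau_Y\,L_N\to\tau\,L_Y .
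\end{array}$$
They preserve the identities
$$\#\sigma-\#\tau-\#L_N=x_\sigma-x_\tau,\qquad \#\tau_Y+\#\tau_N=\#\sigma_Y+\#\sigma_N+\#L_N .$$
It suffices to show that every reachable configuration leads to a configuration without clashes that has the right output.

Suppose that $x_\sigma\ge x_\tau$. By the first identity, we can use tokens $\sigma$ to remove every $\tau$ and $L_N$. We remove each $\sigma_N$ by $\sigma_NL_Y\to\sigma L_N\to\sigma_YL_Y$. We then remove each $\tau_N$ by $\sigma_Y\tau_N\to\sigma\tau\to\sigma_Y\tau_Y$, where the second identity provides a $\sigma_Y$. Only $\sigma,\sigma_Y,\tau_Y,L_Y$ remain.

Suppose that $x_\sigma<x_\tau$. By the first identity, we can remove every $\sigma$ and put the leader in $L_N$. We remove each $\tau_Y$ by $\tau_YL_N\to\tau L_Y\to\tau_NL_N$. We then remove each $\sigma_Y$ by $\sigma_Y\tau_N\to\sigma\tau\to\sigma_N\tau_N$, where the second identity provides a $\tau_N$. Only $\tau,\tau_N,\sigma_N,L_N$ remain. ∎

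## 5. Bounds on the Power of Common-Interest Protocols

In this section we fix a deterministic common-interest protocol that computes $\varphi$. We keep the tokens distinguishable, and recurrence refers to the tuple of their states.

### 5.1. How Tokens Move

A state is *restless* if it clashes with every state, itself included. Otherwise it is *calm*. A configuration is calm if all its tokens are.

Put $b(p)=p$ if $p$ clashes with nothing. Otherwise let $b(p)$ be a best response to $p$.

**Lemma 3.**

- *(a) In a clash, a token in state $p$ moves to $b(p)$, unless its partner is in state $b(p)$. In that case $p$ is restless.*
- *(b) If $p$ is calm, so is $b(p)$. Hence calm tokens stay calm.*
- *(c) Every cycle of the map $b$ has length $1$ or $2$.*

*Proof.* If the partner is in a state $q\ne b(p)$, then $b(p)$ belongs to $BR_{\ne q}(p)$, which is a singleton. If $p$ clashes with a best response to it, then it clashes with everything. This proves (a). A calm $p$ does not clash with $b(p)$, which proves (b).

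Consider a cycle of length at least $3$. Each state $p$ on it clashes with some state, and has a unique best response. Indeed, if $p$ is calm then $BR(p)=BR_{\neq q}(p)$ for any $q$ that clashes with $p$. If $p$ is restless, two best responses would both lie in $BR_{\ne q}(p)$ for a third state $q$.

Put $v(p)=\max_qM_{q,p}$. Symmetry gives $v(b(p))\ge M_{p,b(p)}=v(p)$, so $v$ is constant on the cycle. Then $p$ is the best response to $b(p)$, a contradiction. ∎

We call a move from $p$ to $b(p)$ a *step*, and the exceptional move in (a) a *jump*.

Iterating $b$ leads each state to a cycle. The states that lead to the same cycle form a *basin*. A cycle is entirely calm or entirely restless. In the second case, all states of its basin are restless, and we call them *hopeless*.

We will use three consequences of Lemma 3.

- A token can leave its basin only by a jump, and its partner is then in the same basin.
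- If the jumping token is not on the cycle, its partner steps. If it is on the cycle, both tokens jump, and we say that the basin *fires*. The result of firing depends only on the basin.
- A hopeless token clashes with any token of another basin, and both step. So it can *drive* that token through any number of steps.

**Lemma 4.** *Let $u$ be a token in a restless state $p$, and take two other tokens as helpers. Suppose that $b(p)$ is restless, or that the helpers are. Then $u$ can be made to take one step by clashes among these three tokens.*

*Proof.* If some helper is not in state $b(p)$, let it meet $u$. Otherwise both helpers are in the restless state $b(p)$. Let them clash first, which takes them out of this state. ∎

Call a cycle *monochrome* if $\omega$ is constant on it. Call an input $y$ *final* if $\varphi(z)=\varphi(y)$ for all $z\ge y$. If a token can reach a calm monochrome cycle from input $y$, then $y$ is final, because this token never changes its output again.

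**Lemma 5.** *With or without a leader, let $D$ be a recurrent configuration for an input $y$, and suppose that $D$ contains a restless token.*

- *(a) Every calm token of $D$ lies on a monochrome cycle.*
- *(b) Either $y$ is final, or the tokens of $D$ lie on pairwise distinct restless cycles.*

*Proof.* Becoming calm is irreversible, so the restless tokens of $D$ stay restless in its class. They can therefore make any calm token step indefinitely, which gives (a).

If $D$ has a calm token, then $y$ is final by (a). So assume that it has none. By Lemma 4, every token can be made to step indefinitely while staying restless. Hence all tokens are hopeless throughout the class.

Let $\mathcal K$ be the set of basins that hold at least two tokens in some configuration of the class. If $\mathcal K$ is empty, the tokens only step. By recurrence they lie on cycles, and these are distinct.

Suppose that $\mathcal K$ is not empty. There are at least four tokens, so Lemma 4 lets us bring two tokens of a basin in $\mathcal K$ to states $t$ and $b(t)$ of its cycle, and fire it. In particular this cycle is monochrome, with output $\varphi(y)$.

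The firing sends both tokens to basins of $\mathcal K$. Indeed, a token sent to another basin must be able to come back, and it needs a second token there in order to leave.

Now add any agents to $D$. Some token always remains in a basin of $\mathcal K$: when such a token jumps, either its partner stays in the basin, or the basin fires. In a recurrent configuration, Lemma 4 brings such a token to its cycle, where it outputs $\varphi(y)$. So $y$ is final. ∎

### 5.2. Only Cutoff Predicates

**Theorem 3.** *A predicate computed by a deterministic common-interest protocol, with or without a leader, has a cutoff.*

With Corollary 1, this gives our first characterization.

**Corollary 2.** *Deterministic common-interest protocols with a leader compute exactly the predicates with a cutoff. In particular, they compute neither majority nor parity.*

*Proof of Theorem 3.* Suppose that $\varphi$ has no cutoff. Then, for some $\sigma$, the coordinate $x_\sigma$ is unbounded on the set $\{x:\varphi(x)\ne\varphi(x+\sigma)\}$. This set is semilinear by Theorem 1, so it contains a ray $a+\mathbb Nu$ with $u_\sigma\ge1$. Put
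$$y_{2i}=a+iu,\qquad y_{2i+1}=a+iu+\sigma .$$
This sequence is nondecreasing, and $\varphi(y_{2i})\ne\varphi(y_{2i+1})$. So no $y_j$ is final. We may assume that $|a|>|Q|$. By Lemma 5(b), every recurrent configuration for any $y_j$ is then calm.

We build one long run in which agents are added gradually. Let $C_0$ be recurrent for $y_0$. Given $C_j$, add the agents of $y_{j+1}-y_j$, reach a calm configuration by as few clashes as possible, and continue to a recurrent configuration $C_{j+1}$.

The number of clashes needed to become calm is bounded independently of $j$. Indeed, there are only two increments $e$. For each, the calm multisets $C$ such that $C+\iota(e)$ can become calm form an upward-closed set among calm multisets. This set has finitely many minimal elements.

Call a token *settled* if it is on a calm cycle. A calm token is settled after at most $|Q|$ clashes. This has two consequences.

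- Between $C_0$ and $C_j$, only $O(j)$ clashes involve an unsettled token.
- All but $O(1)$ tokens of $C_j$ are settled. Indeed, every token of $C_{2i}$ must move before $C_{2i+1}$, since its output changes.

No $y_j$ is final, so the cycle of a settled token has one state of each output.

Two settled tokens with equal outputs never clash in this run. Otherwise, take a later $C_j$ with that output. The two tokens are again in the same states there, and their clash would change their outputs. This contradicts the recurrence of $C_j$.

Let $F$ be the number of settled tokens with output $1$. A clash between settled tokens exchanges two opposite outputs, so it leaves $F$ unchanged. Any other clash, and any addition of agents, changes $F$ by $O(1)$. So the total variation of $F$ between $C_0$ and $C_j$ is $O(j)$.

However, $F$ changes by at least $i-O(1)$ between $C_{2i}$ and $C_{2i+1}$. Its total variation is therefore $\Omega(j^2)$, a contradiction. ∎

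### 5.3. Counting without a Leader

From now on the protocol has no leader.

**Lemma 6.** *If $\iota(\sigma)$ is hopeless, then $\varphi$ is constant on the inputs that contain $\sigma$.*

*Proof.* Let $B$ be the basin of $\iota(\sigma)$, and let $c$ be the output of some fixed state of its cycle. Lemma 4 gives:

$(*)$ If a recurrent configuration for $z$ has a token in $B$, then $\varphi(z)=c$.

Let $y$ contain $\sigma$. We show that $\varphi(y)=c$.

**Case 1: $y$ is not final.** We claim that all tokens are always hopeless. Otherwise, some reachable configuration has both a hopeless token and a non-hopeless one, because a clash affects only two of at least four tokens. The first drives the second to a calm cycle $Z$. Continue to a recurrent configuration.

If this configuration has a restless token, $Z$ is monochrome by Lemma 5(a). If it is calm, add a token $\iota(\sigma)$. This token never jumps, so Lemma 5(a) for $y+\sigma$ again shows that $Z$ is monochrome. In both cases $y$ is final, which proves the claim.

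By Lemma 5(b), the tokens of a recurrent configuration for $y$ lie on distinct restless cycles. They go around these cycles with output $\varphi(y)$. If one of them is in $B$, apply $(*)$. Otherwise add a token $\iota(\sigma)$. No jump can occur, so $\varphi(y)=\varphi(y+\sigma)=c$.

**Case 2: $y$ is final.** Assume that $\varphi(y)\ne c$. By $(*)$, no recurrent configuration for an input $y+j\sigma$ has a token in $B$.

Let $D$ be any such configuration, and call its hopeless tokens *old*. Add a token $\iota(\sigma)$, and let it drive all non-hopeless tokens until they are calm. Then continue to a recurrent configuration. The added token must leave $B$, so an old token must enter $B$. In particular, every such $D$ contains a hopeless token.

Stop this run as soon as an old token enters $B$ or ceases to be hopeless. Up to then, an old token jumps only when its partner is old.

Choose a recurrent configuration $D_j$ for each $y+j\sigma$. By Dickson's lemma, $D_j=D_i+E$ as multisets, for some $i,j$ with $|E|\ge2$. Take the stopped run for $D=D_i$, and replay the moves of its old tokens inside $D_j$. Clashes between old tokens are copied. Their other moves are steps, which Lemma 4 provides with two helpers from $E$.

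So in the class of $D_j$ a hopeless token enters $B$ or ceases to be hopeless. The first event is excluded by $(*)$. After the second, the configuration is still recurrent, so it still contains a hopeless token. That token can drive the other one to a calm state, which contradicts recurrence. ∎

**Theorem 4.** *If a deterministic common-interest protocol without a leader computes $\varphi$, then $\varphi(2mx)=\varphi(2x)$ for all $m\ge1$ and all $x$ with $|x|\ge2$.*

*Proof.* By Lemma 6, we may assume that no symbol of $x$ has a hopeless initial state. Group the tokens of $2x$ into identical twins. Restless twins step when they meet, since their state is not a fixed point of $b$. So $2x$ leads to a configuration $2H_0$ with $H_0$ calm.

On calm configurations, define a *half-move* to be a clash, or a step of a single token whose state clashes with itself. If a half-move leads from $H$ to $H'$, then $2H'$ is reachable from $2H$. Choose $H$ reachable from $H_0$ and recurrent, both for half-moves.

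Call a token of $H$ *mobile* if it moves in some sequence of half-moves from $H$, and *frozen* otherwise. A mobile token lies on a cycle and visits all of it. The state of a frozen token clashes neither with itself nor with any state visited by another token. So, in any execution from $2H$, the copies of frozen tokens never move.

Let $D$ be a recurrent configuration reachable from $2H$. If some mobile token has a monochrome cycle, then $2x$ is final and we are done.

Otherwise, both copies of each mobile token are, in $D$, in the unique state of their cycle with output $\varphi(2x)$. No two tokens of $D$ clash, because both would change their outputs. Every state of $D$ occurs at least twice, so $mD$ has no clash either. Since $mD$ is reachable from $2mx$, we get $\varphi(2mx)=\varphi(2x)$. ∎

**Corollary 3.** *A monotone predicate is computed by a deterministic common-interest protocol without a leader if and only if it is coarse. In particular, when $|\Sigma|\ge2$, such a protocol computes $[x_\sigma\ge k]$ if and only if $k\le2$.*

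*Proof.* A monotone predicate has a cutoff by Dickson's lemma, so Theorem 2 gives one direction.

Conversely, fix a support $T$. Put $z=\sum_{\sigma\in T}\sigma$ if $|T|\ge2$, and $z=2\sigma$ if $T=\{\sigma\}$. An input $x$ with support $T$ and no coordinate equal to $1$ satisfies $2z\le x\le2mz$ for some $m$. Theorem 4 and monotonicity give $\varphi(x)=\varphi(2z)$. ∎

**Remark.** For non-monotone predicates there is a gap between Theorem 2 and Theorems 3 and 4. For example, $[x_\sigma=5]$ satisfies both necessary conditions but is not coarse. We leave such predicates open.

The next example shows that Theorem 4 fails for $|x|=1$.

**Example 1.** Consider the following common-interest game, with a single input state $A$ and with output $1$ exactly on $A$ and $C$.

| | $A$ | $B$ | $B'$ | $C$ |
|---|---|---|---|---|
| $A$ | −1 | −3 | −4 | −4 |
| $B$ | −3 | −4 | −1 | −2 |
| $B'$ | −4 | −1 | −4 | −2 |
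| $C$ | −4 | −2 | −2 | 0 |

The protocol is deterministic. Its rules are $AA\to BB$, $BB\leftrightarrow B'B'$ and $BB'\to CC$. In addition, a token $A$ or $C$ switches a partner between $B$ and $B'$.

Two agents alternate forever between $BB$ and $B'B'$, and output $0$. With three or more agents, the number of tokens in $\{B,B'\}$ is even, and whenever it is positive a pair $BB'$ can be formed. So the population ends with tokens $C$ and at most one $A$, and outputs $1$.

## 6. The Power of Zero-Sum Protocols

In this section, protocols have no leader and may be nondeterministic. The threshold can no longer be normalized. We have $M_{p,p}=0$ for all $p$, and $0$ is the value of the game.

**Theorem 5.** *A predicate computed by a leaderless zero-sum protocol with $\Delta\le0$ depends only on the support of the input.*

*Proof.* Say that $p$ *beats* $q$ if $M_{q,p}<\Delta$. The agent in state $p$ then stays. The other agent moves to any state of $BR(p)$, since $q$ is not a best response to $p$.

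If some state $r'$ beats $p$, then every $r\in BR(p)$ beats $p$, because $M_{r,p}\ge M_{r',p}>-\Delta$.

It suffices to compare two inputs $x\le x'$ with the same support. Let $D$ be recurrent for $x$. Each additional agent of $x'$ can copy an agent with the same input: whenever its model loses, it meets the same winner and makes the same choice. So $x'$ leads to a configuration $D'$ with the same set of states as $D$.

Let $U$ be the set of states that occur in the class of $D$. All of them have output $\varphi(x)$. If one of them is beaten by no state, choose $D$ to contain it. This state never disappears from $D'$, so $\varphi(x')=\varphi(x)$.

Otherwise, suppose that $p\in U$ beats $q\in U$. We claim that $p$ occurs together with a state it beats, in some configuration of the class.

If $p$ occurs in every configuration of the class, take one that contains $q$. If not, some transition in the class creates $p$ as a best response to a winner $p'\in U$. Some state beats $p'$, so $p$ beats $p'$. Both are present after the transition, which proves the claim.

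It follows that $BR(p)\subseteq U$. Hence only states of $U$ can appear from $D'$, and $\varphi(x')=\varphi(x)$. ∎

**Remark.** On two symbols this bound is exact. Take strategies $\sigma,\tau,\rho$ with $M_{\tau,\sigma}=1$, $M_{\rho,\sigma}=M_{\rho,\tau}=2$ and $\Delta=0$. A uniform population never changes, and a mixed one ends with all agents in $\rho$. The three outputs can be chosen freely.

**Theorem 6.** *No leaderless zero-sum protocol computes majority, whatever its threshold.*

*Proof.* Suppose that one does. By Theorem 5 we have $\Delta>0$, so every meeting has a loser. Discard the states that no input can produce.

**There is a conserved weight.** View each rule as a vector $t\in\mathbb Z^Q$, its right-hand side minus its left-hand side. We claim that some $w:Q\to\mathbb Q$ is conserved by all rules and satisfies $w(\iota(\sigma))\ne w(\iota(\tau))$.

Otherwise, by linear algebra, there are integers $m\ge1$ and $\alpha_t,\beta_t\ge0$ such that
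$$m\,\iota(\sigma)+\sum_t\alpha_t\,t=m\,\iota(\tau)+\sum_t\beta_t\,t .$$
Some input $z$ leads to a configuration that contains $\alpha_t+\beta_t$ disjoint copies of the left-hand side of every rule $t$. By adding agents, we may assume that $z_\sigma=z_\tau$. Then $z+m\sigma$ and $z+m\tau$ lead to a common configuration, although their majorities differ. This proves the claim.

**Best responses have the same weight.** For every $r\in BR_{\ne p}(p)$ there is a rule $pp\to rr$. Hence $w$ equals $w(p)$ on $BR_{\ne p}(p)$, and so also on $BR(p)$.

**Meetings between different weights.** Let $w(p)\ne w(q)$. Neither state is a best response to the other, so a loser moves to a best response and takes the weight of its opponent. There is at least one loser, and conservation forces both agents to lose. The possible results are exactly the pairs made of a state of $BR(p)$ and a state of $BR(q)$.

**Meetings between equal weights.** Let $w(p)=w(q)$. We claim that both resulting states have this weight. By conservation it suffices to check one of them. This is clear if $p=q$, or if one agent stays.

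In the remaining case, we may assume that $M_{q,p}\le0=M_{p,p}$. Then $q$ is not the only best response to $p$. So $BR_{\ne q}(p)\subseteq BR(p)$, which proves the claim.

**Conclusion.** Consider the multiset of the states of weight $w(\iota(\sigma))$. If the input contains at least one $\tau$, this multiset has exactly two kinds of moves: two of its states interact, or one state $p$ is replaced by a state of $BR(p)$. These moves do not depend on the number of other agents, or on their states.

On input $3\sigma+\tau$, this multiset reaches a value from which all its outputs remain $1$. It can reach the same value on input $3\sigma+4\tau$, where the answer must be $0$. This is a contradiction. ∎
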